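\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\qm}{q_{\min}}
\allowdisplaybreaks

\begin{document}

\title{When Is Re-transmitting for Freshness a Threshold Decision?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a slotted link on which a base station (BS) can hold one update packet and receives a fresh one with probability $p>0$ in each slot. The $j$th transmission of a packet succeeds with probability $q_j$, where $\inf_j q_j>0$, and a packet that is never preempted needs $\mu$ transmissions on average. To minimize the average age of the user, the BS chooses at each arrival between re-transmitting its old packet and preempting it. For $q_1<q_2=q_3=\cdots$, and under a side condition on the ages, Banerjee, Ulukus and Ephremides showed that if re-transmission is optimal, then it stays optimal at every larger age of the user. We extend this threshold property to attempt-dependent success probabilities. For non-decreasing $(q_j)$, it holds at every packet age $k\geq\kappa=p\mu(\mu-1)/(1+p(\mu-1))$. This bound is exact: for every $p$, every $\mu>1$ and every integer $1\leq k<\kappa$, the property fails for some non-decreasing sequence with mean $\mu$. Hence it holds at all packet ages, for all non-decreasing sequences with mean $\mu$, if and only if $p(\mu-1)^2\leq1$. For non-decreasing $(q_j)$, it also holds whenever $q_{k+1}\mu\geq1$, which covers the original model with no side condition. Without monotonicity of $(q_j)$, it holds for $k\geq\mu-1$.
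\end{abstract}

\section{Introduction}
We study a base station (BS) that sends randomly arriving status updates to a user over an erasure channel, and that aims to keep the age of information of the user small. Under hybrid automatic repeat request (HARQ), the user combines the failed transmissions of a packet, so an old packet may be easier to deliver than a fresh one. It is also worth less when it is delivered. The BS faces this trade-off whenever an update arrives during a service.

Earlier work on this trade-off is of two kinds. The first kind computes the age of a prescribed rule, such as always or never preempting \cite{najm,tripathi}, preempting with a fixed probability \cite{moltafet}, or preempting according to thresholds \cite{akar,liyanaarachchi}. The second kind studies the optimal rule. Ceran, G\"und\"uz and Gy\"orgy \cite{ceran} treat HARQ under a transmission budget. Wang, Feng and Yang \cite{wang} prove threshold structures when the service time is deterministic or is revealed on arrival. For generate-at-will updates and bounded service times, Banerjee and Ulukus \cite[Thm.~8]{bu} obtain a threshold in the age of the user under assumptions on the iterates of value iteration. Li, \.Ince and Uysal \cite{li1,li2} derive optimality equations for general service times in continuous time. They prove that constant thresholds on the packet age are optimal for exponential service, and compute the preemption region numerically for other distributions.

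Our starting point is the paper of Banerjee, Ulukus and Ephremides \cite{bue}. There, a first transmission succeeds with probability $q_1$, and all later ones with a common probability $q_2>q_1$. Let $v$ be the age of the user and $k$ the age of the old packet. Their main theorem \cite[Thm.~2]{bue} states that if $v\geq q_2k/(q_2-q_1)$ and re-transmission is optimal at $(v,k)$, then it is optimal at $(v+x,k)$ for all $x\geq0$. They leave open the case in which the success probability depends on the number of re-transmissions.

We ask whether the optimal decision in that general model is still a threshold in the age of the user. The answer depends on the arrival probability $p$ and on the mean number $\mu$ of transmissions that a packet needs. Let
\begin{align}\label{eq:kappa}
\kappa(p,\mu)=\frac{p\mu(\mu-1)}{1+p(\mu-1)}.
\end{align}
Throughout, the success probabilities are bounded away from zero. If they are non-decreasing, we prove the threshold property at every packet age $k\geq\kappa(p,\mu)$, and also at every $k$ with $q_{k+1}\mu\geq1$. The latter condition always holds in the model of \cite{bue}. If they are not monotone, we prove the property for $k\geq\mu-1$ (Theorem~\ref{th:main}). Conversely, for each integer $1\leq k<\kappa(p,\mu)$, we construct a non-decreasing sequence with mean $\mu$ for which re-transmission is strictly better at some age $v$ and preemption is strictly better at age $v+1$ (Theorem~\ref{th:converse}). So $p(\mu-1)^2\leq1$ is exactly the condition on $(p,\mu)$ that guarantees the threshold property at all packet ages for all non-decreasing sequences.

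We take from \cite{bue} the concavity of the value function in $v$ and, for the condition $q_{k+1}\mu\geq1$, the idea of comparing slopes. The bound $\kappa(p,\mu)$ needs a different argument. We show that the advantage of re-transmitting is non-decreasing in $v$ after division by a suitable affine function of $v$.

\section{System Model and Problem Formulation}
Time is divided into slots $t=0,1,\ldots$. At the start of each slot, independently of the past, a fresh packet of age $0$ arrives with probability $p\in(0,1]$. The BS holds at most one packet, transmits it in every slot, and learns the outcome at once. An arrival at an empty queue enters service. At any other arrival, the BS discards either the old packet or the new one. Thus, a packet of age $k$ has failed $k$ times. Its next transmission succeeds with probability $q_{k+1}$, in which case the age of the user in the next slot is $k+1$. In a slot without a delivery, the age of the user grows by one. We assume that $\qm=\inf_{j\geq1}q_j>0$. The model of \cite{bue} is the case $q_1<q_2=q_3=\cdots$.

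Let $S$ be the number of transmissions needed by a packet that is never preempted. For $0\leq k\leq j$, we write
\begin{align}
F_{k,j}=\prod_{i=k+1}^{j}(1-q_i),\qquad F_j=F_{0,j}=\Pp(S>j),\qquad \mu_k=\sum_{j\geq k}F_{k,j}.
\end{align}
Then $\mu_k$ is the mean remaining service time of a packet of age $k$. We call $\mu=\mu_0=\E[S]$ the mean of the sequence $(q_j)$. We also write $u=(1-p)/p$ for the mean number of slots before the next arrival.

Let $v(t)$ be the age of the user in slot $t$, and let $\Pi$ be the set of causal, possibly randomized, policies. The problem is
\begin{align}\label{eq:problem}
\inf_{\pi\in\Pi}\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E_\pi[v(t)].
\end{align}

\section{Optimal Policy}
We treat (\ref{eq:problem}) as a Markov decision process with the following components.

\textit{State:} A state is a triple $(v,k,b)$. Here, $v$ is the age of the user, $k$ is the age of the old packet, with $k=\infty$ for an empty queue, and $b\in\{0,1\}$ indicates an arrival. The ages $v,k$ are called $v_1,v_2$ in \cite{bue}.

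\textit{Action space:} The BS has a choice only at the states $(v,k,1)$ with $1\leq k\leq v$, where it either re-transmits or preempts.

\textit{Transition probabilities:} Transmitting a packet of age $j\geq0$ leads to the ages $(j+1,\infty)$ with probability $q_{j+1}$, and to $(v+1,j+1)$ otherwise. An idle slot leads to $(v+1,\infty)$. The next value of $b$ is $1$ with probability $p$.

\textit{Cost:} A slot costs $v$. Charging the age in the next slot, as in \cite{bue}, shifts the relative values by $v$ and leaves the optimal actions unchanged.

Let $I(v)$ be the relative value of an empty queue before the arrival is observed. Let $W(v,k)$ be the relative value when the BS is about to transmit a packet of age $k$. It is convenient to allow all integers $0\leq k\leq v$, including $v=0$. With $I(1)=0$, the optimality equations are
\begin{align}
W(v,k)&=v-\lambda+q_{k+1}I(k+1)\nonumber\\
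&\quad+(1-q_{k+1})\big[(1-p)W(v+1,k+1)+p\min\{W(v+1,k+1),W(v+1,0)\}\big],\label{eq:W}\\
I(v)&=(1-p)\big[v-\lambda+I(v+1)\big]+pW(v,0).\label{eq:I}
\end{align}
We denote by $X$ the number of slots up to and including the first delivery, and by $A$ the age of the user just after it. We first solve these equations by the standard reduction to a shortest path problem \cite{bertsekas}.

\begin{theorem}\label{th:exist}
Equations (\ref{eq:W}) and (\ref{eq:I}) have a unique solution $(\lambda,I,W)$ with $I(1)=0$ and with $I(v)$ and $W(v,k)$ of size $O(1+v)$. The number $\lambda$ is the value of (\ref{eq:problem}), and every stationary policy that attains the minimum in (\ref{eq:W}) is optimal. Moreover,
\begin{align}\label{eq:rep}
I(v)=\min_{\pi}\E_\pi\left[(v-\lambda)X+\binom X2+I(A)\right],
\end{align}
where the system starts with an empty queue. The same formula gives $W(v,k)$ when the system starts with the transmission of a packet of age $k$. Finally, the solution is continuous in $(q_j)$ under pointwise convergence with a common positive lower bound.
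\end{theorem}

\begin{Proof}
Let $\tau$ be the number of slots up to and including the first delivery of a packet at its first transmission. After these slots, the queue is empty and the age is $1$. Given any past, a slot has a delivery with probability at least $p\qm$. After a delivery, the next slot delivers a fresh packet with probability $pq_1$. Hence, $\tau$ has an exponential tail, uniformly over policies and initial states, with constants that depend only on $p$ and $\qm$. The same bound, applied to the slots that precede $T$, gives $\sup_T\E_\pi[v(T)]<\infty$.

For real $\ell$, let $I_\ell(v)$ and $W_\ell(v,k)$ be the infima of $\E_\pi\sum_{t<\tau}(v(t)-\ell)$ from the corresponding initial conditions. They are $O(1+v)$, since $v(t)\leq v+t$. The function $\ell\mapsto I_\ell(1)$ is continuous and decreases with slope at most $-1$, so it has a unique zero $\lambda$. Conditioning on the first slot shows that $(\lambda,I_\lambda,W_\lambda)$ solves (\ref{eq:W}) and (\ref{eq:I}).

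Now take any solution $(\lambda',I',W')$ with the stated growth and normalization. Let $H_n$ be the relative value that it assigns to the state at the start of slot $n$. The process
\begin{align}\label{eq:mart}
\sum_{t<n}(v(t)-\lambda')+H_n
\end{align}
is a submartingale under every policy, and a martingale under a minimizing policy. The tail bound justifies optional stopping at $\tau$ and at $X\leq\tau$. Stopping at $\tau$ gives $(I',W')=(I_{\lambda'},W_{\lambda'})$, and hence $\lambda'=\lambda$. Stopping at $X$ gives (\ref{eq:rep}). Stopping at a fixed time $T$ and dividing by $T$ gives the claims about (\ref{eq:problem}).

For continuity, note that the bounds on the solution depend only on $p$ and a lower bound for $(q_j)$. Every subsequential pointwise limit of solutions therefore solves the limiting equations, and uniqueness identifies it.
\end{Proof}

The advantage of re-transmitting at the state $(v,k,1)$ is
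\begin{align}
Z(v,k)=W(v,0)-W(v,k).
\end{align}
Re-transmission is optimal there if $Z(v,k)\geq0$, and preemption is optimal if $Z(v,k)\leq0$. We say that the \emph{threshold property holds at $k\geq1$} if, for all $v\geq k$,
\begin{align}
Z(v,k)\geq0\quad\Longrightarrow\quad Z(v+1,k)\geq0.
\end{align}
This is the conclusion of \cite[Thm.~2]{bue}, without a restriction on $v$. When it holds, the optimal policy that breaks ties in favor of re-transmission keeps a packet of age $k$ exactly when $v$ reaches a threshold in $\{k,k+1,\ldots\}\cup\{\infty\}$.

Next, we bound the slopes of the relative values. Let $T_k$ be the least value of $\E[X]$ when the BS starts by transmitting a packet of age $k$. The sequence $(T_k)$ is the unique bounded solution of the contraction equation
\begin{align}\label{eq:T}
T_k=1+(1-q_{k+1})\big[(1-p)T_{k+1}+p\min\{T_{k+1},T_0\}\big],
\end{align}
and one stationary policy attains all the $T_k$. We put $\mu^*=T_0\leq\mu$ and $m^*=u+\mu^*$. Thus, $m^*$ is the least value of $\E[X]$ from an empty queue. We also put $m(v)=I(v+1)-I(v)$.

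\begin{lemma}\label{lem:slope}
The functions $I(v)$ and $W(v,k)$ are concave in $v$. The increments of $W(\cdot,k)$ lie in $[T_k,1/\qm]$, and $m^*\leq m(v)\leq u+1/\qm$. If $(q_j)$ is non-decreasing, then $(\mu_k)$ is non-increasing and $\mu^*=\mu$.
\end{lemma}

\begin{Proof}
A policy can be written as a function of the observed arrivals, outcomes and actions. The set of attainable laws of $(X,A)$ therefore does not depend on $v$. By (\ref{eq:rep}), each relative value is a minimum of affine functions of $v$ with slopes $\E_\pi[X]$, and these slopes lie in the stated intervals. If $(q_j)$ is non-decreasing, then $F_{k,k+n}$ is non-increasing in $k$ for each $n$, and so is $\mu_k$. Since $\mu_k=1+(1-q_{k+1})\mu_{k+1}$, the sequence $(\mu_k)$ then solves (\ref{eq:T}).
\end{Proof}

We now measure a transmission against an idle slot with an empty queue. Define
\begin{align}
U(v,k)=v-\lambda+I(v+1)-W(v,k),\qquad \phi(v)=U(v,0),
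\end{align}
so that $Z(v,k)=U(v,k)-\phi(v)$. We will repeatedly use the following fact: if $\delta_j\geq0$, $\delta_j=O(j)$ and $\delta_j\leq(1-\qm)\delta_{j+1}$ for all $j\geq k$, then $\delta_k=0$.

\begin{lemma}\label{lem:U}
Let $\Gamma(x,y)=(1-p)x+p(x-y)^+$. Then
\begin{align}
p\phi(v)&=v-\lambda+m(v),\label{eq:phi}\\
U(v,k)&=q_{k+1}\big[I(v+1)-I(k+1)\big]+(1-q_{k+1})\,\Gamma\big(U(v+1,k+1),\phi(v+1)\big).\label{eq:U}
\end{align}
Further, $U\geq0$, $m(v)\leq m(0)=\lambda$, and $Z(k,k)<0$ for all $k\geq1$.
\end{lemma}

\begin{Proof}
Equation (\ref{eq:I}) reads $I(v)=v-\lambda+I(v+1)-p\phi(v)$, which is (\ref{eq:phi}). Subtracting the square bracket in (\ref{eq:W}) from this expression for $I(v+1)$ gives $\Gamma(U(v+1,k+1),\phi(v+1))$, which proves (\ref{eq:U}).

As $I$ is increasing, (\ref{eq:U}) gives $U(v,k)\geq(1-q_{k+1})(1-p)U(v+1,k+1)$. The fact above, applied to the negative parts, gives $U\geq0$. In particular $\phi\geq0$, so (\ref{eq:U}) gives $U(k,k)\leq(1-q_{k+1})U(k+1,k+1)$. Hence $U(k,k)=0$ for all $k\geq0$. For $k=0$, (\ref{eq:phi}) now gives $m(0)=\lambda$, and concavity gives $m(v)\leq m(0)$. For $k\geq1$, we get $Z(k,k)=-\phi(k)\leq-q_1[I(k+1)-I(1)]<0$.
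\end{Proof}

The difference $v-k$ stays constant while a packet is in service, an invariance also used in \cite{li1}. The next lemma compares (\ref{eq:U}) at two consecutive values of this difference. It reduces the threshold property to one inequality for a policy that delivers as fast as possible.

\begin{lemma}\label{lem:scale}
Fix $k\geq1$. Suppose that some policy, started from an empty queue, has $\E[X]=m^*$ and
\begin{align}\label{eq:crit}
\E\binom X2+m(k+1)\big(\E[A]-k-1\big)\leq m^*(m^*-1).
\end{align}
Then $k-\lambda+m^*\geq0$, and $Z(v,k)/(v-\lambda+m^*)$ is non-decreasing on $v\geq k+1$. In particular, the threshold property holds at $k$.
\end{lemma}

\begin{Proof}
By concavity, $I(A)\leq I(k+1)+m(k+1)(A-k-1)$. Using the given policy in (\ref{eq:rep}), we obtain for every $x\geq k+1$,
\begin{align}
I(x)-I(k+1)\leq m^*(x-\lambda)+m^*(m^*-1).
\end{align}
We subtract $m^*(x-k-1)$ and let $x\to\infty$. Since $m(i)\geq m^*$, this gives
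\begin{align}\label{eq:tail}
0\leq\sum_{i\geq k+1}\big(m(i)-m^*\big)\leq m^*(k-\lambda+m^*).
\end{align}

Fix $v\geq k+1$. Let $d=v-k$, $\Lambda=v-\lambda+m^*\geq1$ and $r=1+1/\Lambda$. For $x\geq v$, (\ref{eq:phi}) and Lemma~\ref{lem:slope} give $p\phi(x)\geq\Lambda$ and $p\phi(x+1)\leq p\phi(x)+1$. Hence
\begin{align}\label{eq:price}
\phi(x+1)\leq r\phi(x),\qquad x\geq v.
\end{align}
For $j\geq k$, the difference $I(d+j+1)-I(j+1)$ is a sum of $d$ terms $m(i)$ with $i\geq k+1$. By (\ref{eq:tail}), it is at most $dm^*+m^*(k-\lambda+m^*)=m^*\Lambda$. Since $m(d+j+1)\geq m^*$, it follows that
\begin{align}\label{eq:reward}
I(d+j+2)-I(j+1)\geq r\big[I(d+j+1)-I(j+1)\big],\qquad j\geq k.
\end{align}

Put $\delta_j=[rU(d+j,j)-U(d+j+1,j)]^+$. The function $\Gamma$ is positively homogeneous. It is non-decreasing and $1$-Lipschitz in its first argument, and non-increasing in its second. So, by (\ref{eq:price}),
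\begin{align}
r\,\Gamma\big(U(d+j+1,j+1),\phi(d+j+1)\big)\leq\Gamma\big(U(d+j+2,j+1),\phi(d+j+2)\big)+\delta_{j+1}.
\end{align}
Together with (\ref{eq:U}) and (\ref{eq:reward}), this yields $\delta_j\leq(1-q_{j+1})\delta_{j+1}$ for $j\geq k$. Thus $\delta_k=0$, i.e., $U(v+1,k)\geq rU(v,k)$. Using (\ref{eq:price}) once more, we get $Z(v+1,k)\geq rZ(v,k)$, which is the claimed monotonicity. At $v=k$, the threshold property requires nothing, because $Z(k,k)<0$.
\end{Proof}

To verify (\ref{eq:crit}) down to $k=\kappa(p,\mu)$, we need an upper bound on $m(k+1)$, and hence on $\lambda$. Let
\begin{align}\label{eq:s}
\nu=\mu-1=\sum_{j\geq1}F_j,\qquad s=\sum_{j\geq1}F_j(\mu-\mu_j)=\mu\nu-\E\binom S2.
\end{align}
The last equality follows from $F_j\mu_j=\sum_{i\geq j}F_i$ and $\sum_i iF_i=\E\binom S2$.

\begin{lemma}\label{lem:lambda}
If $(q_j)$ is non-decreasing and $\nu>0$, then $s\geq0$ and $\lambda\leq m^*(1+ps/\nu)$.
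\end{lemma}

\begin{Proof}
Lemma~\ref{lem:slope} gives $s\geq0$ and $m^*=1/p+\nu$. Let $\sigma=s/\nu$, $\rho=p/(1+p\sigma)$ and $z=1-\rho$. Mark each arrival independently with probability $\rho/p$. Consider the rule that serves every marked arrival at once and discards all other arrivals, even at an empty queue. Since $\phi\geq0$, the process (\ref{eq:mart}) remains a submartingale under this rule. Its average age is therefore at least $\lambda$.

The age of an always-preempting queue is known \cite{najm,tripathi}, and we derive it in our timing convention. Looking backward from a late slot, the gaps $Y_1,Y_2,\ldots$ to the successive marked arrivals are independent and geometric with mean $1/\rho$. The $i$th of these packets has been delivered if and only if its service time $S_i$ is at most $Y_i$. The age is the sum of the gaps up to the first such $i$. By Wald's identity,
\begin{align}\label{eq:thin}
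\lambda\leq\frac{1}{\rho\,\E[z^{S-1}]}=\frac{1}{\rho(1-\rho B)},\qquad B=\sum_{j\geq1}F_jz^{j-1}.
\end{align}

The sequence $\mu-\mu_j$ is non-decreasing and $z^{j-1}$ is non-increasing. Chebyshev's sum inequality, with the weights $F_j/\nu$, gives
\begin{align}
\sigma B\geq\sum_{j\geq1}F_j(\mu-\mu_j)z^{j-1}=\mu B-\sum_{i\geq1}F_i\frac{1-z^i}{\rho}=\mu B-\frac{\nu-zB}{\rho}.
\end{align}
That is, $(1+\rho\nu-\rho\sigma)B\leq\nu$. As $\rho\sigma<1$, substituting into (\ref{eq:thin}) gives
\begin{align}
\lambda\leq\frac1\rho+\frac{\nu}{1-\rho\sigma}=\left(\frac1p+\nu\right)(1+p\sigma),
\end{align}
as claimed.
\end{Proof}

One more quantity enters the main theorem. Let
\begin{align}\label{eq:e}
e_k=\sum_{j\geq k}(1-p)^{j-k}F_{k,j}(1-\mu q_{j+1}),\qquad\text{so that}\qquad e_k=1-\mu q_{k+1}+(1-p)(1-q_{k+1})e_{k+1}.
\end{align}
Then $\mu+e_k$ is the mean time to a delivery if the BS re-transmits a packet of age $k$ until the next arrival, and then serves that arrival to completion.

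\begin{theorem}\label{th:main}
The threshold property holds at $k\geq1$ under any one of the following conditions:
\begin{enumerate}
\item[(a)] $k\geq\mu^*-1$, which is true if $k\geq\mu-1$;
\item[(b)] $(q_j)$ is non-decreasing and $k\geq\kappa(p,\mu)$;
\item[(c)] $(q_j)$ is non-decreasing and $e_k\leq0$, which is true if $q_{k+1}\mu\geq1$.
\end{enumerate}
\end{theorem}

\begin{Proof}
(a) We apply Lemma~\ref{lem:scale} to the stationary policy that attains (\ref{eq:T}). At the start of any slot, the BS could accept the next arrival and then act so as to attain $T_0$. So the least mean remaining time to a delivery is always at most $m^*$. Therefore,
\begin{align}
\E\binom X2=\sum_{t\geq1}\E\big[(X-t)^+\big]\leq m^*\sum_{t\geq1}\Pp(X>t)=m^*(m^*-1).
\end{align}
Let $G$ be the number of slots before the first arrival. Then $A\leq X-G$, so $\E[A]\leq\mu^*\leq k+1$. This proves (\ref{eq:crit}).

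(b) If $\nu=0$, then (a) applies. Otherwise, we apply Lemma~\ref{lem:scale} to the policy that never preempts. It has $A=S$ and $X=G+S$, with $G$ and $S$ independent, and $\E[X]=m^*$ by Lemma~\ref{lem:slope}. From $\E[G]=u$, $\E\binom G2=u^2$ and (\ref{eq:s}), we get
\begin{align}\label{eq:slack}
m^*(m^*-1)-\E\binom X2=(u+\mu)(u+\nu)-(u^2+u\mu+\mu\nu-s)=u\nu+s.
\end{align}
Since $\kappa(p,\mu)=\mu\nu/m^*$, the hypothesis gives $\mu-k-1\leq u\nu/m^*$. Lemmas~\ref{lem:U} and \ref{lem:lambda} then give
\begin{align}
m(k+1)(\mu-k-1)\leq\frac{\lambda u\nu}{m^*}\leq u\nu+(1-p)s.
\end{align}
This is at most the right side of (\ref{eq:slack}), so (\ref{eq:crit}) holds.

(c) We first note that $e_j\leq0$ implies $e_{j+1}\leq0$. If $\mu q_{j+1}\geq1$, every term of $e_{j+1}$ is non-positive. If $\mu q_{j+1}<1$, the claim follows from the recursion in (\ref{eq:e}). Hence $e_j\leq0$ for all $j\geq k$.

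Write $W'(x,j)=W(x+1,j)-W(x,j)$. Equation (\ref{eq:W}) gives
\begin{align}
W'(x,j)\leq1+(1-q_{j+1})\big[(1-p)W'(x+1,j+1)+p\max\{W'(x+1,j+1),W'(x+1,0)\}\big].
\end{align}
Fix $v\geq k$, and let $y_j=W'(v+j-k,j)-W'(v,0)$ for $j\geq k$. By Lemma~\ref{lem:slope}, $W'(v,0)\geq\mu$, and $W'(x,0)\leq W'(v,0)$ for $x\geq v$. Thus,
\begin{align}
y_j\leq1-\mu q_{j+1}+(1-q_{j+1})\big[(1-p)y_{j+1}+p\,y_{j+1}^+\big].
\end{align}
We subtract the recursion in (\ref{eq:e}) and use $y_{j+1}^+\leq(y_{j+1}-e_{j+1})^+$. This gives $(y_j-e_j)^+\leq(1-q_{j+1})(y_{j+1}-e_{j+1})^+$. Both sequences are bounded, so $y_k\leq e_k\leq0$. Finally, $Z(v+1,k)-Z(v,k)=-y_k\geq0$.
\end{Proof}

In the model of \cite{bue}, we have $q_2\mu=1+q_2-q_1>1$. So part (c) contains \cite[Thm.~2]{bue} and removes its side condition. Part (a) covers all packet ages for every sequence with $\mu\leq2$. For the HARQ model $1-q_j=\varepsilon\theta^{j-1}$ with $\varepsilon,\theta\in(0,1)$, as used in \cite{ceran}, all packet ages are covered for every $p$ if $\min\{\varepsilon,\theta\}\leq1/2$. Indeed, $\varepsilon\leq1/2$ gives $\mu\leq2$, and $\theta\leq1/2$ gives $q_2\mu\geq(1-\varepsilon/2)(1+\varepsilon)\geq1$.

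Next, we show that the bound in part (b) cannot be lowered for any $p$ and $\mu$. The idea is to tune a nearly constant sequence so that the two actions are almost tied at all states with $v-k$ equal to some large $D$. A fresh packet that enters at these states is then never preempted, whereas the old packet can be preempted at almost no loss. The sign of $e_k$ then decides the direction in which the tie breaks.

\begin{theorem}\label{th:converse}
Let $p\in(0,1]$ and $\mu>1$, and let $k$ be an integer with $1\leq k<\kappa(p,\mu)$. There are a non-decreasing sequence $(q_j)$ with $q_1>0$ and mean $\mu$, and an age $v>k$, such that
\begin{align}\label{eq:fail}
Z(v,k)>0>Z(v+1,k).
\end{align}
If $p<1$, then for this sequence no stationary deterministic policy that re-transmits at $(x,k,1)$ exactly when $x$ reaches a threshold is optimal for (\ref{eq:problem}).
\end{theorem}

\begin{Proof}
Let $D$ be a large integer, $M=\lceil\sqrt D\rceil$, $\epsilon=D^{-2}$ and $h=1/\mu$. All asymptotics are for $D\to\infty$, with $p,\mu,k$ fixed.

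\textit{Step 1: Construction.} Let $\mathcal Q=[h/2,1]^M$, and extend each $q\in\mathcal Q$ by $q_j=1$ for $j>M$. Let $(\lambda,I,W)$ be the solution for $q$. By Lemmas~\ref{lem:slope} and \ref{lem:U}, $1\leq m(j)\leq\lambda\leq u+2\mu$. For $\gamma\in[(1+\mu)D/2,\,3\mu D/2]$, define
\begin{align}\label{eq:qtilde}
w_j=\gamma+\mu j+\epsilon\,\mathbf 1\{j=k\}\quad(0\leq j\leq M),\qquad
\tilde q_{j+1}=\frac{D+j-\lambda+w_{j+1}-w_j}{w_{j+1}-I(j+1)}\quad(0\leq j<M).
\end{align}
Uniformly in $q$, $\gamma$ and $j\leq M$, we have $\tilde q_j=D/\gamma+O(M/D)$. So, for large $D$, $\tilde q\in\mathcal Q$ and $\tilde q_j<1$ for $j\leq M$. The mean of $\tilde q$ is continuous and strictly increasing in $\gamma$, and it equals $\gamma/D+o(1)$. Exactly one $\gamma$ therefore gives the mean $\mu$. By Theorem~\ref{th:exist}, this $\gamma$ and the resulting $\tilde q$ are continuous in $q$. Brouwer's theorem gives a fixed point $q=\tilde q$, which we use from now on. It has mean $\mu$, with $\gamma=(\mu+o(1))D$ and $q_j=h+o(1)$ uniformly in $j\leq M$. By (\ref{eq:qtilde}),
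\begin{align}\label{eq:w}
w_j=D+j-\lambda+q_{j+1}I(j+1)+(1-q_{j+1})w_{j+1},\qquad0\leq j<M.
\end{align}

\textit{Step 2: Shape of the sequence.} From index $j-1$ to index $j$, the numerator in (\ref{eq:qtilde}) grows by $1+O(\epsilon)$, and the denominator grows by $\mu-m(j)+O(\epsilon)$. Hence, uniformly in $1\leq j<M$,
\begin{align}
q_{j+1}-q_j=\frac{1-q_j(\mu-m(j))+O(\epsilon)}{w_{j+1}-I(j+1)}=\frac{m(j)+o(1)}{\mu^2D}>0.
\end{align}
So $(q_j)$ is non-decreasing. Lemma~\ref{lem:slope} now gives $u+\mu\leq m(j)\leq u+1/q_1=u+\mu+o(1)$. With $\eta=(u+\mu)/(\mu^2D)$, we thus have $q_{j+1}-q_1=(1+o(1))j\eta$, uniformly in $j<M$.

We have $F_j\leq(1-h/2)^j$, and $F_j\to(1-h)^j$ for each fixed $j$. Also, $F_j=0$ for $j>M$, and $F_M$ decays faster than any power of $D$. Since $\sum_jF_jq_{j+1}=1$ and $\sum_jF_j=\mu$, dominated convergence gives
\begin{align}
\mu(h-q_1)=\sum_{j\geq0}F_j(q_{j+1}-q_1)=\big(\mu(\mu-1)+o(1)\big)\eta.
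\end{align}
It follows that $(h-q_{j+1})/\eta\to\mu-1-j$ for each fixed $j$, and that this ratio is $O(j+1)$ for $j<M$. Let $\beta=(1-p)(1-h)$, and note that $\kappa(p,\mu)=\mu-1/(1-\beta)$. Dominated convergence in (\ref{eq:e}) gives
\begin{align}\label{eq:epos}
\frac{e_k}{\eta}\to\mu\sum_{n\geq0}\beta^n(\mu-1-k-n)=\frac{\mu\,(\kappa(p,\mu)-k)}{1-\beta}>0.
\end{align}
Moreover, for all $j\geq1$,
\begin{align}\label{eq:gap}
\mu-\mu_j\geq\mu-\mu_1=\frac{1-\mu q_1}{1-q_1}=(\mu^2+o(1))\eta.
\end{align}

\textit{Step 3: Preemption is strictly better at $(D+k,k,1)$.} For $0\leq j\leq M$, let $N(x,j)$ be the expectation in (\ref{eq:rep}) when the age of the user is $x$ and a packet of age $j$ is served to completion. It is affine in $x$ with slope $\mu_j$, and
\begin{align}\label{eq:N}
N(x,j)=x-\lambda+q_{j+1}I(j+1)+(1-q_{j+1})N(x+1,j+1),
\end{align}
where the last term is absent for $j=M$. Comparing with (\ref{eq:w}), we see that $\xi=F_j[w_j-N(D+j,j)]$ does not depend on $j\leq M$. At $j=M$, the bracket equals $(\mu-1+o(1))D$. Hence $\xi>0$ and $\xi=o(\epsilon)$. Thus $N(x,0)=\gamma-\xi+\mu(x-D)$, and
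\begin{align}\label{eq:diff}
N(d+j,0)-N(d+j,j)=(\mu-\mu_j)(d-D)+\xi\left(\frac1{F_j}-1\right)-\epsilon\,\mathbf 1\{j=k\}.
\end{align}
By (\ref{eq:gap}) and $\epsilon=o(\eta)$, this is non-negative if $d>D$. It is also non-negative if $d=D$ and $j>k$.

Let $\mathcal R$ be the set of pairs $(d+j,j)$ with $0\leq j\leq M$ such that either $d>D$, or $d=D$ and $j\geq k$. If $(x,j)\in\mathcal R$ and $j<M$, then its two successors $(x+1,j+1)$ and $(x+1,0)$ lie in $\mathcal R$, and $N(x+1,j+1)\leq N(x+1,0)$. So $N$ satisfies (\ref{eq:W}) on $\mathcal R$. At each point of $\mathcal R$, therefore, $|W-N|$ is at most $1-h/2$ times its larger value at the two successors, and it is zero if $j=M$. Linear growth gives $W=N$ on $\mathcal R$. As $F_k$ is bounded away from zero, (\ref{eq:diff}) gives
\begin{align}
Z(D+k,k)=\xi\left(\frac1{F_k}-1\right)-\epsilon<0.
\end{align}

\textit{Step 4: Re-transmission is strictly better at $(D+k-1,k,1)$.} Let $v=D+k-1$. We first claim that
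\begin{align}\label{eq:lowfresh}
W(v,0)\geq N(v,0)-\epsilon=\gamma+\mu(k-1)-\xi-\epsilon.
\end{align}
For $k\geq2$, this holds because $(v,0)\in\mathcal R$. For $k=1$, both successors of $(v,0)$ lie in $\mathcal R$, and $N(D+1,0)\geq N(D+1,1)-\epsilon$ by (\ref{eq:diff}). The claim then follows from (\ref{eq:W}) and (\ref{eq:N}).

Next, put $y_j=w_j-\mu-W(D+j-1,j)$ for $k\leq j\leq M$. For $k\leq j<M$, we bound the minimum in (\ref{eq:W}) by $W(D+j,0)=w_{j+1}-\mu-\xi$, and subtract the result from (\ref{eq:w}). This gives
\begin{align}
y_j\geq1-\mu q_{j+1}+(1-q_{j+1})\big[(1-p)y_{j+1}+p\xi\big].
\end{align}
Also, $y_M=1-\mu+\xi/F_M\geq1-\mu=e_M$. Backward induction with (\ref{eq:e}) gives $y_k\geq e_k$, i.e.,
\begin{align}
W(v,k)\leq\gamma+\mu(k-1)+\epsilon-e_k.
\end{align}
With (\ref{eq:lowfresh}), we obtain $Z(v,k)\geq e_k-2\epsilon-\xi$. This is positive for large $D$ by (\ref{eq:epos}), which proves (\ref{eq:fail}).

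\textit{Step 5: Threshold policies are suboptimal for $p<1$.} Start from an empty queue with age $1$, and let $d\in\{D-1,D\}$. With positive probability, the first arrival comes at age $d$, this packet fails $k$ times, and the next arrival comes just after the $k$th failure. The BS has no choice along this path, which reaches $(d+k,k,1)$ before the time $\tau$ in the proof of Theorem~\ref{th:exist}. By (\ref{eq:fail}), a threshold policy takes a strictly non-minimizing action at one of these two states. Stopping (\ref{eq:mart}) at $\tau$ then gives $\E\sum_{t<\tau}(v(t)-\lambda)>0$. By the renewal reward theorem, the average age of this policy exceeds $\lambda$.
\end{Proof}

The inequality $\kappa(p,\mu)\leq1$ is equivalent to $p(\mu-1)^2\leq1$. So Theorems~\ref{th:main} and \ref{th:converse} combine as follows.

\begin{corollary}\label{cor:iff}
Fix $p\in(0,1]$ and $\mu>1$. The threshold property holds at $k\geq1$ for every non-decreasing sequence with $q_1>0$ and mean $\mu$ if and only if $k\geq\kappa(p,\mu)$. It holds at all $k\geq1$ for every such sequence if and only if $p(\mu-1)^2\leq1$.
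\end{corollary}

The failure does not require long sequences or large ages. Take $p=1$ and $(q_1,\ldots,q_4)=(\frac1{25},\frac18,\frac17,\frac16)$, with $q_j=1$ for $j\geq5$, so that $\mu=4.12$. Let $I(0)=-\lambda$, $I(1)=0$, and $I(v)=I(3)+\mu(v-3)$ for $v\geq3$, where
\begin{align}
0&=1-\lambda+0.96(2-\lambda)+0.12I(2)+0.84I(3),\nonumber\\
I(2)&=2-\lambda+0.96I(3),\label{eq:ex}\\
I(3)&=\mu(3-\lambda)+7.2+0.12I(2)+0.84I(3)+1.32\mu.\nonumber
\end{align}
These equations give $\lambda\approx5.85275$, $I(2)\approx5.20626$ and $I(3)\approx9.43647$. They describe the policy that allows a packet two transmissions if it starts at age $v=1$, one if it starts at $v=2$, and all five if it starts at $v\geq3$. For $p=1$, the optimality equations are equivalent to $Z(v,0)=0$ and
\begin{align}
Z(v,k)=q_{k+1}\big[I(v+1)-I(k+1)\big]-\big[v-\lambda+m(v)\big]+(1-q_{k+1})Z(v+1,k+1)^+.
\end{align}
This recursion gives the following rounded values of $Z(d+k,k)$:
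\begin{center}
\begin{tabular}{c|rrrr}
 & $k=1$ & $k=2$ & $k=3$ & $k=4$\\ \hline
$d=1$ & $0.151$ & $-0.679$ & $-0.870$ & $0.853$\\
$d=2$ & $-0.115$ & $0.124$ & $1.417$ & $3.973$\\
$d=3$ & $0.755$ & $1.673$ & $3.703$ & $7.093$
\end{tabular}
\end{center}
For $d\geq3$, $Z(d+k,k)$ is affine in $d$ with slope $\mu-\mu_k\geq0$. The signs agree with the described policy, so (\ref{eq:ex}) gives $Z(v,0)=0$ for all $v\geq1$, and $Z(0,0)=0$ follows from $m(0)=\lambda$. By Theorem~\ref{th:exist}, this is the solution.

Thus, with a packet of age $1$, the BS should re-transmit at $v=2$, preempt at $v=3$, and re-transmit at $v\geq4$. Every policy reaches $(2,1,1)$ with positive probability in each cycle, and a policy that re-transmits there also reaches $(3,1,1)$. As in Step 5, no stationary threshold policy is optimal. Since $2>q_2/(q_2-q_1)=25/17$, the side condition of \cite[Thm.~2]{bue} does not prevent this failure.

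For a non-decreasing and non-constant sequence, such failures are confined to finitely many states. Indeed, $\mu_k<\mu$ for all $k\geq1$, and (\ref{eq:rep}) gives $Z(v,k)\geq(\mu-\mu_k)v-O(1)$ for each fixed $k$. So an optimal policy is specified by one finite threshold for each $k\geq\kappa(p,\mu)$, together with finitely many further actions at the smaller packet ages. Corollary~\ref{cor:iff} is exact over the class of non-decreasing sequences with a given mean. It remains open to characterize the individual sequences that have the threshold property at a packet age not covered by Theorem~\ref{th:main}.

\end{document}
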